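# FedZ: The Exact Price of Heterogeneity in Federated Learning with Symbolic Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated learning (FL) algorithms discard the magnitudes of client updates and upload only their signs. Under data heterogeneity this prevents exact convergence, but the best attainable accuracy has remained unknown. We determine it. Suppose that the client gradients have variance $\sigma^2$ in dimension $d$. Then the smallest $\ell_p$ gradient norm that any server can guarantee is exactly $\sigma d^{1/p-1/2}$ for $p\le 4/3$, and $(1/\sqrt2+o(1))\,\sigma d^{1/4}$ for every $p>4/3$. Sign averaging and majority vote can stall at order $\sigma\sqrt d$ in every one of these norms. A single algorithm, FedZ, attains the optimum for all $p$ at once by dividing the average vote by its standard deviation. The lower bound allows local steps, client momentum and unlimited rounds. The same law governs the excess loss of convex problems. It also holds for layer-normalized and orthogonalized (Muon) updates, with $d$ replaced by the number of discarded magnitudes.

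## 1 Introduction

In federated learning, a server trains a model on data that stay with its clients. A popular way to reduce the traffic is to *symbolize* each update, keeping one sign per parameter. This is done in signSGD with majority vote (Bernstein et al., 2018), Distributed Lion (Liu et al., 2024) and FedSMU. Such methods face three difficulties.

- **Missing magnitudes.** The server cannot tell a strong preference from a negligible one.
- **Data heterogeneity.** A minority with large gradients can outweigh the majority, so the vote can point uphill.
- **Partial participation.** The server sees only a sample of the votes, and a client may never return to correct an earlier message.

The FedSMU paper argues that symbolization is itself a remedy for heterogeneity, because it equalizes the clients' contributions. It introduces a Magnitude Uniformity index to measure this effect. On the other hand, signs are known to cause a non-vanishing error on heterogeneous data (Chen et al., 2020; Safaryan & Richtárik, 2021). Neither line of work settles the underlying question: *how much heterogeneity can symbolic updates tolerate, if the server makes the best possible use of them?*

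We answer this question. Our contributions are as follows.

- We find the minimax error floor of symbolic FL in every $\ell_p$ norm, including its leading constant. The floor changes form at $p=4/3$. In the Euclidean norm it is asymptotic to $\sigma d^{1/4}/\sqrt2$.
- We give an algorithm that attains the floor with stateless, randomly sampled clients. Its analysis rests on a sharp inequality between the mean of a random matrix and the mean of its polar factor, so it also covers Muon-type updates.
- We show that FedSMU and majority vote can stall at order $\sigma\sqrt d$. We also determine how the floor depends on magnitude uniformity.

## 2 Related Works

**Symbolic updates under heterogeneity.** The closest work is Chen et al. (2020). Their Theorem 1 bounds the gradient norm of majority vote by a residual involving the $\ell_1$ distance between the median and the mean of the client gradients. For exact gradients, this gives a floor of $O(\sigma\sqrt d)$. They also give examples of non-convergence. Safaryan & Richtárik (2021) observe that signs are unchanged when the client losses are rescaled, which rules out exact convergence. The analogous bias of orthogonalized updates is shown by Takezawa et al. (2025) and Zhang et al. (2026). Paz et al. (2026) prove that majority vote is optimal among binary aggregators for a different criterion, a Byzantine robustness coefficient. For unperturbed signs under a variance bound alone, we know of no earlier guarantee of $o(\sigma\sqrt d)$ in the Euclidean norm. Nor do we know of a Euclidean lower bound for all servers that grows with $d$.

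**Restoring the magnitudes.** Error feedback (Karimireddy et al., 2019) and randomized signs (Chen et al., 2020; Jin et al., 2020; Jiang et al., 2025) can converge exactly. They encode magnitudes in the frequencies of the signs, using a stored residual or a common scale. Our subject is what can be achieved when the magnitudes are discarded.

**Agreement-based aggregation.** Masking or damping coordinates with low sign agreement was proposed by Parascandolo et al. (2021) and, for FL, by Tenison et al. (2023). Balles & Hennig (2018) weight signs by their reliability. FedZ shares this intuition, but uses a different weight, which grows sharply as the vote approaches unanimity.

## 3 Proposed Method

### 3.1 Notations and Preliminaries

The objective is
$$\min_{x\in\mathcal X} f(x):=\frac1m\sum_{i=1}^m F_i(x),$$
and client $i$ has unbiased stochastic gradients $\nabla F_i(x,\xi)$.

A model is a list of blocks of sizes $d_\ell\times d'_\ell$, viewed as one block-diagonal matrix. The space of such models is $\mathcal X$. The *symbol* $\operatorname{Sym}(X)$ is obtained by replacing each nonzero singular value of $X$ by $1$. The number of magnitudes it discards is
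$$r=\sum_\ell\min\{d_\ell,d'_\ell\},$$
and every matrix in $\mathcal X$ has rank at most $r$.

**Table 1: Upload formats.**

| Blocks | Symbol | $r$ |
|---|---|---|
| $d$ scalars | coordinate-wise sign (FedSMU) | $d$ |
| one vector per layer | layer-wise normalization | number of layers |
| one matrix per layer | orthogonalization (Muon; Jordan et al., 2024) | sum of the smaller dimensions |

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|X\|_p$ for the $\ell_p$ norm of the singular values. For scalar blocks this is the usual $\ell_p$ norm. In every format, $\|\cdot\|_2$ is the Euclidean norm. Throughout, $1/p+1/q=1$ and $t_+=\max\{t,0\}$.

**Definition 3.1 (Symbolic algorithm).** In each round, the server sends arbitrary messages to clients of its choice. Each of these clients returns $\operatorname{Sym}(v)$, where $v$ is a nonempty finite combination of its own stochastic gradients with positive weights. The gradients may be evaluated at any points, in the current round or earlier ones. After finitely many rounds, the server outputs a model $\hat x$. The server may be randomized.

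This definition allows local SGD and stale client momentum. It includes FedSMU, up to an overall sign convention.

### 3.2 Standardizing Client Votes

Consider one coordinate of the client gradients, with mean $\mu$ and standard deviation $s$. Suppose that a fraction $\alpha\in(0,1)$ of the votes is negative and the rest are positive. Cantelli's inequality gives
$$-s\sqrt{\frac{\alpha}{1-\alpha}}\le\mu\le s\sqrt{\frac{1-\alpha}{\alpha}}.$$
Thus a nearly unanimous vote can be wrong only by a small amount, and a divided vote cannot conceal a large gradient. In terms of the average vote $\bar u=1-2\alpha$, the two bounds combine into
$$z\mu\ge\frac{\mu^2-s^2}{2s},\qquad z=\frac{\bar u}{\sqrt{1-\bar u^2}}.$$
Here $z$ is the mean of the votes divided by their standard deviation. Summing over the coordinates and applying Hölder's inequality shows that $-z$ is a descent direction whenever $\|\nabla f\|_{4/3}>\sigma d^{1/4}$.

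The next lemma extends this to matrices, which need not commute, with no loss in the constant. For $\|U\|_\infty<1$ and $p\ge4/3$, define
$$Z(U)=U(I-U^\top U)^{-1/2},\qquad \Gamma_p=\min\Big\{r^{1/4},\ \frac{r^{1/4}}{\sqrt2}+2r^{(1/p-1/2)_+}\Big\}.$$

**Lemma 3.2 (Standardized vote inequality).** *Let $G$ be a random element of $\mathcal X$ with mean $\bar G$ and $s^2=\mathbb E\|G-\bar G\|_2^2<\infty$. Suppose that $\bar U=\mathbb E\operatorname{Sym}(G)$ satisfies $\|\bar U\|_\infty<1$. Then, for all $p\in[4/3,\infty]$,*
$$\|\bar G\|_p\le r^{-1/4}\langle Z(\bar U),\bar G\rangle+\Gamma_p\,s.$$

*Proof.* See Appendix A. □

### 3.3 Proposed FedZ

FedZ shrinks the average vote slightly, so that its weights stay finite, and then standardizes it.

> **Algorithm 1: FedZ.**
>
> **Input:** $\beta\in(0,1)$, step sizes $\gamma_t$, weight decays $\lambda_t$.
>
> **Initialization:** $x_1=0$ and $\tau=(1+\beta^2/\sqrt r)^{-1}$.
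>
> **For** $t=1,\dots,T$:
>
> 1. Draw $n$ clients uniformly, with or without replacement.
> 2. Each draw returns $u_t^i=\operatorname{Sym}(g_t^i)$, where $g_t^i$ is a fresh stochastic gradient at $x_t$.
> 3. Compute $W_t=r^{-1/4}Z\big(\frac\tau n\sum_i u_t^i\big)$.
> 4. Set $x_{t+1}=(1-\lambda_t)x_t-\gamma_tW_t$.

The clients keep no state and need no scale parameter. The server needs only the sum of their messages. If few clients are available at a time, it can collect the $n$ votes over several rounds.

## 4 Theoretical Results on Convergence

**Assumption 4.1 (Smoothness).** *$\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$.*

**Assumption 4.2 (Bounded heterogeneity and noise).** *For a uniformly random client $i$ and every $x$, we have $\mathbb E\|\nabla F_i(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2$.*

An *instance* has any number of clients and satisfies both assumptions. We define two error floors:
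$$\mathcal F_p=\sup_{L,\Delta}\ \inf_{\text{alg}}\ \sup_{f(0)-\inf f\le\Delta}\mathbb E\|\nabla f(\hat x)\|_p,$$
$$\mathcal E_p=\sup_L\ \inf_{\text{alg}}\ \sup_{f\text{ convex},\ \|x^*\|_q\le R}\mathbb E f(\hat x)-f(x^*).$$
The inner suprema range over instances, and $x^*$ denotes a minimizer. The infima range over symbolic algorithms, which may know all the parameters and use any number of rounds.

**Theorem 4.3 (The price of heterogeneity).** *Consider any upload format.*

*(a) For $1\le p\le4/3$,*
$$\frac{\mathcal F_p}{\sigma}=\frac{\mathcal E_p}{R\sigma}=r^{1/p-1/2}.$$

*(b) For $4/3<p\le\infty$, both ratios lie between $r^{1/4}/6$ and $r^{1/4}$. As $r\to\infty$ with $p$ fixed, both are*
$$\Big(\frac1{\sqrt2}+o(1)\Big)r^{1/4}.$$

*The lower bounds hold even for smooth convex clients with bounded, exact gradients.*

*Proof.* See Appendix B for the upper bounds and Appendix C for the lower bounds. □

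The upper bounds follow from explicit rates.

**Theorem 4.4 (Convergence of FedZ).** *Under Assumptions 4.1 and 4.2, let $p\in[4/3,\infty]$ and put*
$$e_p=(1+\beta)\Gamma_p\sigma+\frac\sigma\beta\sqrt{\frac rn}.$$

*(a) Suppose that $f(0)-\inf f\le\Delta$. With $\lambda_t=0$ and $\gamma_t=\beta\sqrt{2\Delta/(rLT)}$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_p\le\frac1{1-\beta}\Big(e_p+\frac1\beta\sqrt{\frac{2rL\Delta}T}\Big).$$

*(b) Suppose that $f$ is convex and $\|x^*\|_q\le R$. With $\lambda_t=2/(t+1)$ and $\gamma_t=\lambda_tR/(1-\beta)$,*
$$\mathbb Ef(x_{T+1})-f(x^*)\le\frac{Re_p}{1-\beta}+\frac{8rLR^2}{\beta^2(1-\beta)^2(T+1)}.$$

*Proof.* See Appendix B. □

*Remark 4.5.* For coordinate signs, take $\beta=1/2$ and $n\ge\sqrt d$. The bound in (a) becomes $O(\sigma d^{1/4}+\sqrt{dL\Delta/T})$. Its transient term has the same order as that of Chen et al. (2020), and its floor is smaller by a factor $d^{1/4}$. The parameters in (a) do not depend on $p$, so one run serves all norms.

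*Remark 4.6.* The hard instance for $p\le4/3$ remains hard if the clients upload their exact directions $v/\|v\|_2$. In these norms, one bit per coordinate therefore has exactly the same floor as a direction sent with infinite precision. In the Euclidean norm, exact directions are the format $r=1$ and have floor $\sigma$, so signs lose a factor asymptotic to $d^{1/4}/\sqrt2$.

The usual aggregation rules are far from optimal.

**Proposition 4.7.** *Let $r\ge2$. There is an instance with three smooth convex clients and bounded, exact gradients on which FedSMU, started at $0$ with full participation, satisfies*
$$\|\nabla f(x_t)\|_p\ge\frac\sigma9\sqrt{r-1}\qquad\text{for all }t\text{ and }p.$$
*This holds for all positive step sizes, weight decays, numbers of local steps, and momentum parameters in $[0,1)$. There is also such an instance for majority vote.*

*Proof.* See Appendix D. □

In particular, the vanishing bound in Theorem 4.4 of the FedSMU manuscript cannot hold under its stated assumptions.

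We finally return to the Magnitude Uniformity index. For a single exact gradient step, that index is the sum over coordinates of
$$J_j(x)=\frac{\big(\sum_i|\partial_jF_i(x)|\big)^2}{m\sum_i|\partial_jF_i(x)|^2}\in[1/m,1],$$
where we set $J_j=1$ if the denominator vanishes.

**Theorem 4.8 (Magnitude uniformity).** *Consider coordinate signs with $d\ge2$ and exact gradients, and let $0<J\le1/2$. Restrict the instances to those with $J_j(x)\ge J$ for all $j$ and $x$. On this class,*
$$\frac\sigma7\min\{J^{-1/2},d^{1/4}\}\le\mathcal F_2\le2\sigma\min\{J^{-1/2},d^{1/4}\}.$$

*Proof.* See Appendix D. □

Magnitude uniformity thus measures the worst-case cost of symbolization. For a fixed $\sigma$, that cost increases as the magnitudes become less uniform, and it saturates at $J\approx d^{-1/2}$.

## 5 Limitations

We determine the floors, but do not claim that the terms in $T$ and $n$ are optimal. For $p>4/3$, the constant is exact only asymptotically. The lower bounds do not cover strongly convex objectives, or clients that add noise, residuals or a regularizer before symbolizing. All results are worst-case statements, and we report no experiments.

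## 6 Conclusion

Discarding $r$ magnitudes from each update leaves an unavoidable Euclidean error of order $\sigma r^{1/4}$. Averaging the symbols or taking their majority can raise this error to order $\sigma r^{1/2}$. Standardizing the average vote closes the gap, including the leading constant, and changes only the server's aggregation rule.

## A Proof of Lemma 3.2

We use three standard facts (Bhatia, 1997).

- Hölder's inequalities hold for matrices: $\|XY\|_{4/3}\le\|X\|_2\|Y\|_4$ and $|\langle X,Y\rangle|\le\|X\|_p\|Y\|_q$.
- If $X\preceq Y$ are symmetric, each ordered eigenvalue of $X$ is at most the corresponding eigenvalue of $Y$.
- The $\ell_p$ norm of the $r$ largest singular values, written $\|\cdot\|_{p,r}$, is a norm.

**Step 1: Passing to symmetric matrices.** Let $U=\operatorname{Sym}(G)$, and set
$$H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad S=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad \Omega=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
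The nonzero eigenvalues of $H$ are the nonzero singular values of $G$ and their negatives, and $S=\operatorname{sign}(H)$. Let $H_+$ be the positive part of $H$. Then
$$SH_+=H_+,\quad S^2\preceq I,\quad \operatorname{tr}S^2\le2r,\quad \|H_+\|_2=\|G\|_2,\quad H=H_+-\Omega H_+\Omega.$$
The last identity implies
$$\operatorname{tr}(XH)=2\operatorname{tr}(XH_+)\qquad\text{whenever }\Omega X\Omega=-X.\tag{1}$$

Put $P=\mathbb EH_+\succeq0$. Since $\mathbb EH\preceq P$, eigenvalue monotonicity gives
$$\|\bar G\|_p\le\|P\|_{p,r}\le\|P\|_p\qquad(1\le p\le\infty).\tag{2}$$
In particular,
$$\mathbb E\|H_+-P\|_2^2=\mathbb E\|G\|_2^2-\|P\|_2^2\le s^2.\tag{3}$$

Let $M=\mathbb ES$, so that $\|M\|_\infty<1$. Define the commuting positive definite matrices
$$C=(I-M^2)^{1/2},\qquad A=C^{-1}(I-M).$$
Then $A^{-1}=C^{-1}(I+M)$. Writing $Z=Z(\bar U)$, we obtain
$$\tfrac12(A^{-1}-A)=MC^{-1}=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$
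Applying (1) to this matrix and taking expectations gives
$$2\langle Z,\bar G\rangle=\operatorname{tr}(A^{-1}P)-\operatorname{tr}(AP).\tag{4}$$

**Step 2: A matrix form of Cantelli's inequality.** We claim that
$$\|AP\|_2\le s,\qquad \operatorname{tr}(AP)\le\sqrt r\,s.\tag{5}$$
Let $\Xi=C^{-1}(S-M)$. Then $\mathbb E\Xi=0$, $\Omega\Xi\Omega=-\Xi$, and
$$\mathbb E\,\Xi\Xi^\top=I-C^{-1}(I-\mathbb ES^2)C^{-1}\preceq I.$$
Since $C^{-2}\succeq I$ and $I-\mathbb ES^2\succeq0$, taking traces also gives
$$\mathbb E\|\Xi\|_2^2\le\operatorname{tr}I-\operatorname{tr}(I-\mathbb ES^2)\le2r.$$
The identity $SH_+=H_+$ yields
$$AP=\mathbb E[\Xi H_+]=\mathbb E[\Xi(H_+-P)].$$
For any matrix $X$, Cauchy–Schwarz and (3) now give
$$\langle X,AP\rangle=\mathbb E\langle\Xi^\top X,H_+-P\rangle\le\|X\|_2\,s.$$
This proves the first bound in (5). For the second, (1) gives
$$\operatorname{tr}(AP)=\tfrac12\mathbb E\operatorname{tr}\big(\Xi(H-\mathbb EH)\big)\le\tfrac12\sqrt{2r}\cdot\sqrt2\,s.$$

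**Step 3: The constant $r^{1/4}$.** For any $Q\succeq0$, write
$$Q=(Q^{1/2}A^{-1/2})(A^{1/2}Q^{1/2}).$$
The two factors satisfy
$$\|Q^{1/2}A^{-1/2}\|_2^2=\operatorname{tr}(A^{-1}Q),\qquad \|A^{1/2}Q^{1/2}\|_4^4=\operatorname{tr}(AQAQ)\le\|AQ\|_2^2.$$
Hölder's inequality and the arithmetic–geometric mean inequality therefore give
$$\|Q\|_{4/3}\le\tfrac12r^{-1/4}\operatorname{tr}(A^{-1}Q)+\tfrac12r^{1/4}\|AQ\|_2.\tag{6}$$
Take $Q=P$ and use (2), (4) and (5). For every $p\ge4/3$,
$$\|\bar G\|_p\le\|P\|_{4/3}\le r^{-1/4}\langle Z,\bar G\rangle+r^{1/4}s.$$

**Step 4: The constant $r^{1/4}/\sqrt2$.** Let $\Pi_+$ and $\Pi_-$ project onto the eigenspaces of $A$ with eigenvalues below $1$ and above $1$, respectively. The range of $\Pi_-$ is the negative eigenspace of $M$, so its rank is at most $r$. Put $s_\pm=\|\Pi_\pm AP\|_2$. By (5), $s_+^2+s_-^2\le s^2$.

Let $D=(I-A)_+$ and $Q=DPD$. The matrix $D$ is a contraction, commutes with $A$, and satisfies $D=D\Pi_+$. Hence $\|AQ\|_2\le s_+$. For all $t>0$,
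$$\frac{(1-t)_+^2}{t}\le\frac1t-t+t\,\mathbf 1\{t>1\}.$$
Apply this inequality to $A$ and take the trace against $P\succeq0$. By (4),
$$\operatorname{tr}(A^{-1}Q)\le2\langle Z,\bar G\rangle+\operatorname{tr}(\Pi_-AP)\le2\langle Z,\bar G\rangle+\sqrt r\,s_-.$$
Since $s_++s_-\le\sqrt2\,s$, inequality (6) gives
$$\|Q\|_{4/3}\le r^{-1/4}\langle Z,\bar G\rangle+\frac{r^{1/4}}{\sqrt2}\,s.$$

It remains to bound $P-Q=(I-D)P+DP(I-D)$. The matrix $I-D$ is a contraction times $A$, so (5) bounds the Euclidean norm of each term by $s$. By (2),
$$\|\bar G\|_p\le\|Q\|_{p,r}+\|P-Q\|_{p,r}\le\|Q\|_{4/3}+2r^{(1/p-1/2)_+}s.$$
Together with Step 3, this proves the lemma. □

## B Proof of Theorem 4.4 and the Upper Bounds

**One step.** Condition on $x_t$. Put
$$\bar g=\frac1n\sum_ig_t^i,\qquad \hat s^2=\frac1n\sum_i\|g_t^i-\bar g\|_2^2.$$
Assumption 4.2 gives
$$\mathbb E\bar g=\nabla f(x_t),\qquad \mathbb E\hat s^2\le\sigma^2,\qquad \mathbb E\|\bar g-\nabla f(x_t)\|_2^2\le\sigma^2/n.$$
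In the last bound, the cross terms vanish for sampling with replacement and are nonpositive for sampling without replacement.

Now fix the sample. Let $G$ equal $0$ with probability $1-\tau$ and each $g_t^i$ with probability $\tau/n$. Its mean is $\tau\bar g$, and its variance is $\tau\hat s^2+\tau(1-\tau)\|\bar g\|_2^2$. Its mean symbol is $\frac\tau n\sum_iu_t^i$, which has operator norm at most $\tau<1$.

Apply Lemma 3.2 to $G$ and divide by $\tau$. We have $\tau^{-1/2}\le1+\beta$, $\sqrt{(1-\tau)/\tau}=\beta r^{-1/4}$ and $\Gamma_p\le r^{1/4}$. Therefore
$$\|\bar g\|_p\le\langle W_t,\bar g\rangle+(1+\beta)\Gamma_p\hat s+\beta\|\bar g\|_2.$$
For $4/3\le p\le2$, this implies
$$(1-\beta)\|\bar g\|_p\le\langle W_t,\bar g\rangle+(1+\beta)\Gamma_p\hat s.$$
The case $p>2$ follows from $p=2$, because then $\Gamma_p=\Gamma_2$. Moreover,
$$\|W_t\|_\infty\le r^{-1/4}\frac{\tau}{\sqrt{1-\tau^2}}\le\frac1\beta,\qquad\text{so}\qquad\|W_t\|_2\le\frac{\sqrt r}\beta.$$
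Take expectations. Use Jensen's inequality for $\|\bar g\|_p$, and Cauchy–Schwarz for $\langle W_t,\bar g-\nabla f(x_t)\rangle$. This gives
$$\mathbb E\big[\langle W_t,\nabla f(x_t)\rangle\mid x_t\big]\ge(1-\beta)\|\nabla f(x_t)\|_p-e_p.\tag{7}$$

**Part (a).** Write $\gamma$ for the constant step size. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\gamma\langle W_t,\nabla f(x_t)\rangle+\frac{L\gamma^2r}{2\beta^2}.$$
Summing over $t$ and using (7), we obtain
$$\frac{1-\beta}T\sum_t\mathbb E\|\nabla f(x_t)\|_p\le e_p+\frac\Delta{\gamma T}+\frac{L\gamma r}{2\beta^2}.$$
Substituting $\gamma$ proves (a).

**Part (b).** We use the known interpretation of weight decay as a Frank–Wolfe step (see Pethick et al., 2025). Put
$$v_t=-\frac{RW_t}{1-\beta},\qquad B=\frac{R\sqrt r}{\beta(1-\beta)}.$$
Then $x_{t+1}=x_t+\lambda_t(v_t-x_t)$, and every $x_t$ and $v_t$ has Euclidean norm at most $B$. By (7), Hölder's inequality and convexity,
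$$\mathbb E[\langle\nabla f(x_t),v_t-x_t\rangle\mid x_t]\le\langle\nabla f(x_t),x^*-x_t\rangle+\frac{Re_p}{1-\beta}\le f(x^*)-f(x_t)+\frac{Re_p}{1-\beta}.$$
Let $\delta_t=\mathbb Ef(x_t)-f(x^*)-Re_p/(1-\beta)$. Smoothness gives
$$\delta_{t+1}\le(1-\lambda_t)\delta_t+2L\lambda_t^2B^2.$$
Hence $t(t+1)\delta_{t+1}\le(t-1)t\,\delta_t+8LB^2$. Summing yields $\delta_{T+1}\le8LB^2/(T+1)$, which is (b). □

**Upper bounds in Theorem 4.3.** Output a uniformly random iterate in (a), and the last iterate in (b). Sample with replacement, let $n,T\to\infty$, and then let $\beta\to0$. For $p\ge4/3$, this gives
$$\mathcal F_p\le\Gamma_p\sigma,\qquad \mathcal E_p\le R\,\Gamma_p\sigma.$$
For fixed $p>4/3$, we have $\Gamma_p=(1/\sqrt2+o(1))r^{1/4}$. For $p<4/3$, apply the result at $p=4/3$ together with
$$\|X\|_p\le r^{1/p-3/4}\|X\|_{4/3},\qquad \|x^*\|_4\le r^{1/p-3/4}\|x^*\|_q.\qquad\square$$

## C Proof of the Lower Bounds

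Our instances depend only on the $r$ diagonal entries of the blocks, which we denote by $x\in\mathbb R^r$. Their gradients are diagonal in each block. Thus $\operatorname{Sym}$ acts on them as the coordinate-wise sign, and $\|\cdot\|_p$ is the vector norm.

Each instance has a hidden parameter $\theta$. Each client's gradient has a fixed sign pattern, independent of both $x$ and $\theta$. Positive combinations preserve this pattern. Consequently, **the law of the output of any symbolic algorithm does not depend on $\theta$**. It therefore suffices to bound the average error over $\theta$ from below, uniformly in $x$.

We construct instances with variance at most some $v$, and then multiply all losses by $\sigma/\sqrt v$. For $\mathcal E_p$, we first construct an instance of radius $R_0$ and error at least $aR_0-a'$, with constants $a,a'$. We then replace each $F_i(x)$ by
$$\frac{\sigma R}{\sqrt v\,R_0}\,F_i(R_0x/R).$$
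The new instance has radius $R$ and variance at most $\sigma^2$. The supremum over $L$ allows $R_0\to\infty$, which gives $\mathcal E_p\ge aR\sigma/\sqrt v$.

### C.1 A Tied Vote

Let $w=\mathbf 1/\sqrt r$ and $t=\langle w,x\rangle-\theta$. Take two clients with
$$F_1(x)=2\log(1+e^t),\qquad F_2(x)=2\log(1+e^{-t}).$$
Their gradients are always positive and negative multiples of $w$, respectively. Direct calculation gives
$$\nabla f=\tanh(t/2)\,w,\qquad \nabla F_i-\nabla f=\pm w,\qquad f-\min f=2\log\cosh(t/2).$$
Thus $v=1$. Note that $\|w\|_p=r^{1/p-1/2}$.

**Stationarity.** Draw $\theta$ uniformly from $[-b,b]$, with $b>1$. The initial gap is at most $b$. For every $x$, we have $\Pr(|t|\le\sqrt b)\le b^{-1/2}$. Hence
$$\mathbb E_\theta\|\nabla f(x)\|_p\ge(1-b^{-1/2})\tanh(\sqrt b/2)\,\|w\|_p.$$
Letting $b\to\infty$ gives $\mathcal F_p\ge\sigma r^{1/p-1/2}$.

**Excess loss.** Take $\theta=\pm R_0\|w\|_p$ with equal probabilities. The point $\pm R_0r^{-1/q}\mathbf 1$ is a minimizer with $q$-norm $R_0$. Since $f-\min f\ge|t|-2\log2$, the average excess loss at every $x$ is at least $R_0\|w\|_p-2\log2$. Hence $\mathcal E_p\ge R\sigma r^{1/p-1/2}$.

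This completes Theorem 4.3(a), and also (b) when $r=1$.

### C.2 One Dissenting Client

Let $r\ge2$, and let $k$ be an integer with $1\le k\le\sqrt r$. For $\theta\in\mathbb R^r$, put $z=x+\theta$ and $\pi_j=e^{z_j}/\sum_le^{z_l}$. Take $k+1$ clients:
$$F_1=\dots=F_k=\frac{k+1}k\log\sum_je^{z_j},\qquad F_{k+1}=-\frac{k+1}r\sum_jz_j.$$
The first $k$ clients always send $\mathbf 1$, and the last always sends $-\mathbf 1$. Their average is the cross-entropy loss
$$f(x)=\log\sum_je^{z_j}-\frac1r\sum_jz_j,\qquad \nabla f=\pi-\frac{\mathbf 1}r.$$
It is convex and $1$-smooth, and it attains its minimum $\log r$ at $z=0$. The variance of the client gradients is
$$k\Big\|\frac\pi k+\frac{\mathbf 1}r\Big\|_2^2\le v:=\frac1k+\frac{k+2}r.$$

**Stationarity.** We use the exponential perturbation argument of Kalai & Vempala (2005). Fix $\delta\in(0,1/4)$, and put $h=\log(r/\delta)$ and $b=h/\delta$. Let the $\theta_j$ be independent exponential variables of mean $b$.

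Fix $x$. For every $j$ and every real $y$,
$$\Pr(z_j>y+h)\ge e^{-h/b}\Pr(z_j>y).$$
Condition on the other coordinates, take $y$ to be their maximum, and sum over $j$. It follows that, with probability at least $1-\delta$, one coordinate of $z$ exceeds all the others by $h$. On this event $\max_j\pi_j\ge1-\delta$, so
$$\|\nabla f(x)\|_p\ge1-\delta-1/r.$$

A union bound also gives $\max_j\theta_j\le bh$ with probability at least $1-\delta$. On that event, $f(0)-\min f\le bh$. Hence, for every algorithm, some instance with gap at most $bh$ satisfies
$$\mathbb E\|\nabla f(\hat x)\|_p\ge(1-2\delta)(1-\delta-1/r).$$

**Excess loss.** Choose $j$ uniformly, and let $\theta$ be $R_0$ times the $j$-th unit vector. Then $-\theta$ is a minimizer with $q$-norm $R_0$, and
$$f(x)-\min f\ge z_j-\frac1r\sum_lz_l-\log r.$$
For every $x$, the right side has average $R_0(1-1/r)-\log r$.

Rescaling and letting $\delta\to0$ and $R_0\to\infty$, we obtain
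$$\min\Big\{\frac{\mathcal F_p}\sigma,\frac{\mathcal E_p}{R\sigma}\Big\}\ge\frac{1-1/r}{\sqrt{1/k+(k+2)/r}}\ge\frac{\sqrt k}4.\tag{8}$$
The last step uses $(k+2)/r\le3/k$. For $k=\lfloor\sqrt r\rfloor$, the middle expression is $(1/\sqrt2-o(1))r^{1/4}$, and the last is at least $r^{1/4}/6$. This completes Theorem 4.3. □

### C.3 Nonnegative Client Losses

The individual losses in C.2 are unbounded below. We show that $\mathcal F_p=\Omega(\sigma r^{1/4})$ persists when every client loss must be nonnegative.

Let $k=\lfloor\sqrt r\rfloor\ge2$. Use $k^2$ of the coordinates, split into sets $I_1,\dots,I_k$ of size $k$. Define $z$ and $\pi$ on these coordinates as in C.2, and let $\bar z_i$ be the mean of $z$ on $I_i$. Take $k$ clients with
$$F_i(x)=\log\Big(1+\sum_{j\notin I_i}e^{z_j-\bar z_i}\Big).$$
Each loss is nonnegative, convex and $2$-smooth.

For $j\in I_i$, we have $-1/k\le\partial_jF_i<0$. For $j\notin I_i$, we have $\partial_jF_i\ge\pi_j>0$, and these derivatives sum to at most $1$. The sign patterns are therefore fixed. With $a_i=\sum_{j\in I_i}\pi_j$, the same bounds give
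$$\|\nabla F_i-\pi\|_2^2\le a_i^2+\sum_{j\in I_i}(\pi_j+1/k)^2\le2a_i^2+\frac{2a_i+1}k.$$
Since $\sum_ia_i=1$, the variance is at most $4/k$. Moreover,
$$\partial_jf\ge(1-1/k)\pi_j-1/k^2.$$
For $\theta\ge0$, the initial gap is at most $\max_j\theta_j+2\log k$. The perturbation argument of C.2 now gives $\mathcal F_p\ge\sigma\sqrt k/8$ on this class. □

## D Proofs of Proposition 4.7 and Theorem 4.8

### D.1 Proof of Proposition 4.7

Use the diagonal embedding of Appendix C. Let $c=1/3$ for FedSMU and $c=1$ for majority vote. Put
$$g=(c(r-1),-1,\dots,-1),\qquad b_1=b_2=(0,2,\dots,2),\qquad b_3=-2b_1.$$
Let $\psi$ have derivative $\psi'(t)=\min\{1,(1+t)_+\}$, and set
$$F_i(x)=\psi(\langle g,x\rangle)+\langle b_i,x\rangle.$$
These losses are smooth and convex with bounded gradients. Their average $f=\psi(\langle g,\cdot\rangle)$ attains its minimum. The variance of their gradients is $\sigma^2=8(r-1)$.

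In coordinates $2,\dots,r$, the gradients of clients 1 and 2 are always positive, and those of client 3 are always negative. In coordinate 1, all gradients are nonnegative, and they are positive whenever $\langle g,x\rangle=0$.

Suppose that $x_t$ is a multiple of $u=(1,c,\dots,c)$, so that $\langle g,x_t\rangle=0$. Up to the overall sign, each client symbolizes a nonnegative combination of its gradients, in which the gradient at $x_t$ has positive weight. The aggregated vote is therefore $u$. Hence $x_{t+1}$ is again a multiple of $u$, with or without weight decay.

By induction from $0$, we have $\nabla f(x_t)=g$ for every $t$. Finally,
$$\|g\|_p\ge\frac{r-1}3\ge\frac\sigma9\sqrt{r-1}.$$
Scaling the losses gives any prescribed $\sigma$. □

### D.2 Proof of Theorem 4.8

**Lower bound.** Use C.2 with
$$k=\min\{\lfloor1/J\rfloor-1,\ \lfloor\sqrt d\rfloor\}\ge\tfrac13\min\{1/J,\sqrt d\}.$$
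This instance has at most $1/J$ clients, so $J_j(x)\ge J$ holds automatically. The bound follows from (8), since $4\sqrt3<7$.

**Upper bound.** The bound $\sigma d^{1/4}$ follows from Theorem 4.3. For the other bound, query all clients at $x$ and fix a coordinate $j$. Let $g$ be that coordinate of a uniformly random client's gradient, with mean $\mu$ and variance $s_j^2$. Put $u=\operatorname{sign}g$, $\bar u=\mathbb Eu$ and $a=\mathbb E|g|$. The hypothesis gives $\operatorname{Var}|g|\le a^2(1-J)/J$.

Suppose first that $\bar u^2>1-J$. Then
$$|\mu-\bar ua|=|\operatorname{Cov}(u,|g|)|\le a\sqrt{(1-\bar u^2)(1-J)/J}\le|\bar u|\,a.$$
Thus $w_j=\operatorname{sign}\bar u$ satisfies $w_j\mu=|\mu|$.

Otherwise, set $w_j=0$. Since
$$(1-|\bar u|)|\mu|\le a-\bar u\mu=\operatorname{Cov}(u,g)\le s_j\sqrt{1-\bar u^2},$$
we have $|\mu|\le2s_j/\sqrt{1-\bar u^2}\le2s_j/\sqrt J$.

Combining the two cases gives
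$$\|\nabla f(x)\|_2\le\langle w,\nabla f(x)\rangle+\frac{2\sigma}{\sqrt J},\qquad \|w\|_2^2\le d.$$
Run the update $x\leftarrow x-\gamma w$ with $\gamma=\sqrt{2\Delta/(dLT)}$. The descent calculation of Appendix B bounds the average gradient norm by $2\sigma/\sqrt J+\sqrt{2dL\Delta/T}$. Letting $T\to\infty$ completes the proof. □
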